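# Optimal Graph Sparsification for the Laplacian Smoothing Path

Claude

*Autonomous unpublished manuscript*

## Abstract

Laplacian smoothing over a dense graph $G$ can be approximated by smoothing over a spectral sparsifier $\tilde G$. With $n$ nodes and $kn$ edges, the best available stability bound gives relative error of order $k^{-1/2}$. We show that a sparsifier chosen with the observations in hand can be far more accurate, and we determine the optimal tradeoff. For every weighted graph and every observation vector, one spectral sparsifier with
$$O\Big(n\log^2(1/\delta)+n\sqrt{\log n\,\log(1/\delta)}\Big)$$
edges has relative error $\delta$ at all values of the tuning parameter simultaneously. Matching lower bounds show that the best worst-case error with $kn$ edges is $\exp(-\Theta(\log k+\min\{\sqrt k,\,k^2/\log n\}))$. Sparsifiers that ignore the observations cannot improve on $k^{-1/2}$.

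## 1 INTRODUCTION

We ask how many edges of a graph are needed to reproduce its Laplacian smoothing estimates. Let $G=(V,E,w)$ be an undirected graph with $n\ge 3$ nodes, $m$ edges, positive weights and Laplacian $L$. For observations $y\in\mathbb R^n$ and $\lambda\ge0$, the Gaussian smoothing estimate is
$$\hat\beta_\lambda=\operatorname*{argmin}_\beta\ \|y-\beta\|_2^2+\lambda\beta^TL\beta=(I+\lambda L)^{-1}y .$$
For a reweighted subgraph $\tilde G$ with Laplacian $\tilde L$, write $\hat\theta_\lambda=(I+\lambda\tilde L)^{-1}y$. We seek stability bounds of the form
$$\|\hat\theta_\lambda-\hat\beta_\lambda\|_2^2\le\delta^2\,\lambda\hat\beta_\lambda^TL\hat\beta_\lambda\qquad\text{for all }\lambda\ge0. \tag{1}$$
The same graph must serve for every $\lambda$, since the tuning parameter is usually selected after inspecting many fits.

### 1.1 Earlier Stability Bounds

Bounds of this kind originate with Sadhanala, Wang and Tibshirani [14]. For a $(1+\epsilon)$ spectral approximation, their Theorem 1(b) gives (1) with $2(1+2\epsilon)$ in place of $\delta^2$, provided that $\lambda$ is doubled in the sparse problem. Their part (a) keeps $\lambda$ unchanged, and has the constant $3\epsilon$ plus a term that depends on $\hat\theta_\lambda$.

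Calandriello, Koutis, Lazaric and Valko [5] reduced the constant to order $\epsilon^2$, and also allowed an additive error in the spectral approximation. With the sparsifiers of Batson, Spielman and Srivastava [3], this yields (1) using $O(n/\delta^2)$ edges. It is the best bound in terms of $n$ and $\delta$ that we know of.

### 1.2 Sparsifying After Seeing the Data

These guarantees hold for all $y$ at once, whereas a given smoothing problem has only one observation vector. We therefore let $\tilde G$ depend on $y$, but not on $\lambda$. We still require it to be a spectral sparsifier, so the earlier guarantees continue to hold for all other inputs. Table 1 shows the effect.

| Budget of $kn$ edges | $\delta$ from [5, 3] | Optimal $\delta$ (this paper) |
|---|---|---|
| $k_0\le k\le\sqrt{\log n\log\log n}$ | $O(k^{-1/2})$ | $k^{-\Theta(1)}$ |
| $\sqrt{\log n\log\log n}\le k\le(\log n)^{2/3}$ | $O(k^{-1/2})$ | $\exp(-\Theta(k^2/\log n))$ |
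| $(\log n)^{2/3}\le k\le n/20$ | $O(k^{-1/2})$ | $\exp(-\Theta(\sqrt k))$ |

Table 1: *Worst-case relative error in (1), for large $n$. Here $k_0$ is an absolute constant.*

For example, with $n\log^2n$ edges the error falls from $O(1/\log n)$ to $n^{-\Theta(1)}$.

### 1.3 Summary of Results

- We obtain (1) with a number of edges that is polylogarithmic in $1/\delta$. There is no assumption on the graph, its weights or the data (Theorem 1).
- We prove matching lower bounds, which give the three regimes in Table 1 (Theorem 2).
- We show that dependence on $y$ is necessary: otherwise order $n/\delta^2$ edges are needed, even for a randomized sparsifier and a single $\lambda$ (Proposition 2).

## 2 SPECTRAL SPARSIFICATION

### 2.1 Review: Sparsifiers With Linear Constraints

The Laplacians $L,\tilde L$ are *$\sigma$ spectrally similar* if $\sigma^{-1}L\preceq\tilde L\preceq\sigma L$. We write $\|x\|_L^2=x^TLx$. For $\xi\in\mathbb R^E$, let $\Delta_\xi$ be the Laplacian with signed weights $\xi_ew_e$. The letters $c,C$ denote positive absolute constants, whose values may change between occurrences.

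Reis and Rothvoss [13] construct sparsifiers by repeatedly replacing $w_e$ with $(1+\xi_e)w_e$. We use the following version of their step, which allows linear constraints. It is Theorem 1.1 of Lau, Wang and Zhou [10], applied to the edge Laplacians conjugated by $L^{+/2}$, with $\xi$ replaced by $-\xi$ if necessary.

**Partial coloring theorem.** *There is an absolute constant $c_0>0$ with the following property. If $\mathcal H\subseteq\mathbb R^E$ is a subspace of codimension at most $m/5$, then some $\xi\in\mathcal H\cap[-1,1]^E$ has at least $c_0m$ coordinates equal to $-1$ and satisfies $\pm\Delta_\xi\preceq16\sqrt{n/m}\,L$.*

Friedland [6] shows that $r$ exact linear constraints cost only $r$ edges beyond the usual $O(n/\epsilon^2)$. The estimates at $N$ prescribed values of $\lambda$ can thus be preserved exactly with $nN$ additional edges. Related work preserves quadratic forms on a subspace [11] or the lowest eigenpairs [2], and [16] asks about preserving Krylov spaces of given features by sampling. Our task is to control the continuum of all $\lambda$ with as few constraints as possible.

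For reference, we record the $\epsilon^2$ bound of [5] in the present normalization.

**Proposition 1.** *If $L,\tilde L$ are $(1+\epsilon)$ spectrally similar, then (1) holds for every $y$ with $\delta^2=\epsilon^2/(4(1+\epsilon))$.*

### 2.2 Stability Bounds for Gaussian Smoothing

Our main result separates the accuracy $\delta$ of the estimates from the accuracy $\epsilon$ of the spectral approximation.

**Theorem 1.** *For every weighted graph $G$, every $y\in\mathbb R^n$, $\epsilon\in(0,1]$ and $\delta\in(0,1/e]$, there is a reweighted subgraph $\tilde G$ with at most*
$$Cn\Big(\epsilon^{-2}+\log^2(1/\delta)+\sqrt{\log n\,\log(1/\delta)}\Big)$$
*edges such that $L,\tilde L$ are $(1+\epsilon)$ spectrally similar and*
$$\|\hat\theta_\lambda-\hat\beta_\lambda\|_2^2+\lambda\|\hat\theta_\lambda-\hat\beta_\lambda\|_L^2\le\delta^2\,\lambda\hat\beta_\lambda^TL\hat\beta_\lambda\qquad\text{for all }\lambda\ge0. \tag{2}$$

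All proofs appear in the supplement that follows the references.

**Remark 1.** The bound is deterministic, and it controls the penalty seminorm as well as the $\ell_2$ norm. Since $\lambda\hat\beta_\lambda^TL\hat\beta_\lambda\le\|y\|_2^2/4$, it implies
$$\big|\,\|\hat\theta_{\hat\lambda}-\beta^*\|_2-\|\hat\beta_{\hat\lambda}-\beta^*\|_2\,\big|\le\delta\|y\|_2/2$$
for every target $\beta^*$ and every data-driven choice $\hat\lambda$. With $O(n\log^2n)$ edges, $\delta$ can be any fixed inverse power of $n$.

**Remark 2.** There is a simpler route to a weaker result. Approximate $\hat\beta_\lambda$ by a polynomial of degree $O(\log(1/\delta))$ in $L$ on each dyadic band of the spectrum, and require $\tilde L=L$ on the resulting spaces. This takes $O(n\log(2\kappa)\log(1/\delta))$ constraints, where $\kappa$ is the condition number of $L$ on its range. However, $\log\kappa$ is unbounded for weighted graphs, and can have order $\log n$ for unweighted ones.

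To remove this factor, we impose such constraints only between nearby bands. Interactions between distant bands are controlled by a transport inequality (Lemma 1). Roughly, it says that the gradients of any family of very smooth functions lie close to a low-dimensional subspace at most nodes. This step uses the graph structure, and it produces the term $\sqrt{\log n\log(1/\delta)}$.

**Remark 3.** Theorem 1 concerns the size of $\tilde G$. Its construction uses spectral projections of $L$, and we make no claim that it is faster than solving the dense problem.

## 3 LOWER BOUNDS

### 3.1 The Optimal Tradeoff

Call $\tilde G$ *$\delta$-stable* for $(G,y)$ if it is a reweighted subgraph of $G$, the Laplacians are 2 spectrally similar, and (1) holds. Let $\delta^*(n,k)$ be the infimum of those $\delta$ for which every pair $(G,y)$ on $n$ nodes has a $\delta$-stable subgraph with at most $kn$ edges.

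**Theorem 2.** *There are absolute constants $k_0,c,C>0$ such that, for all integers $k_0\le k\le n/20$,*
$$c\Big(\log k+\min\Big\{\sqrt k,\frac{k^2}{\log n}\Big\}\Big)\le\log\frac1{\delta^*(n,k)}\le C\Big(\log k+\min\Big\{\sqrt k,\frac{k^2}{\log n}\Big\}\Big).$$

**Remark 4.** The lower bounds on $\delta^*$ use only (1), although Theorem 1 delivers the stronger bound (2). The $\sqrt k$ obstruction is a weighted clique with geometrically spaced eigenvalues. This spacing is borrowed from Newman's rational approximation of $|x|$ [12]. The $k^2/\log n$ obstruction is an unweighted regular graph on a high-dimensional torus.

### 3.2 Sparsifiers That Ignore the Data

**Proposition 2.** *Let $G$ be the complete graph with weights $1/n$, and let $1\le k\le n/20$. Let $\tilde G$ be a random graph, with a law that does not depend on $y$, that has at most $kn$ edges and is 2 spectrally similar to $G$. Then for some $y$,*
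$$\mathbb E\|\hat\theta_1-\hat\beta_1\|_2^2\ge\frac{1}{162k}\,\hat\beta_1^TL\hat\beta_1>0 .$$

Thus no sharper analysis of data-independent spectral sparsifiers can improve the rate $k^{-1/2}$ in (1).

## 4 EXTENSION TO SEVERAL SIGNALS

When several signals are observed on the same graph, one sparsifier can preserve all of their paths.

**Corollary 1.** *Given $q$ observation vectors, the conclusions of Theorem 1 hold for all of them with a single subgraph having*
$$O\Big(n\epsilon^{-2}+qn\log^2(1/\delta)+qn\sqrt{\log n\log(1/\delta)}\Big)$$
*edges.*

## 5 DISCUSSION

We have determined, up to constants in the exponent, how accurately a spectral sparsifier of a given size can reproduce the Gaussian smoothing path. Two questions remain open. One is whether the optimal tradeoff can be attained in nearly linear time. The other is whether it extends to the logistic loss considered in [14], whose solution path is not a resolvent.

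---

# Supplement

For an oriented edge $e=(a,b)$, write $\nabla_ef=f(a)-f(b)$, and call $w_e\nabla_ef$ the *current* of $f$ on $e$. We use two elementary bounds:
$$|z^T\Delta_\xi f|\le\|z\|_L\|f\|_L\quad\text{if }\|\xi\|_\infty\le1,\qquad\qquad w_e|\nabla_ef|\le\|Lf\|_1. \tag{3}$$
The first is Cauchy–Schwarz. For the second, if $f(a)>f(b)$, sum $Lf$ over the set $\{f\ge f(a)\}$. The result is the total current leaving that set, and every term in it is nonnegative.

For $s=1/\lambda>0$, put
$$u_s=(sI+L)^{-1}y,\qquad \tilde u_s=(sI+\tilde L)^{-1}y,\qquad \|z\|_{s,L}^2=s\|z\|_2^2+\|z\|_L^2 .$$
Then $\hat\beta_\lambda=su_s$ and $\hat\theta_\lambda=s\tilde u_s$. The case $\lambda=0$ is trivial, so (2) is equivalent to
$$\|\tilde u_s-u_s\|_{s,L}\le\delta\|u_s\|_L\qquad\text{for all }s>0. \tag{4}$$
Finally, let $\psi(p)=p^2+\sqrt{p\log n}$.

## A PROOF OF THEOREM 1

### A.1 A Transport Inequality

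The next argument is in the spirit of the transport and Alexandrov–Bakelman–Pucci proofs of isoperimetric inequalities [7, 4, 8]. The equal-volume partition is that of [1].

**Lemma 1.** *Consider a weighted multigraph on $N$ nodes with Laplacian $L$, a map $F=(f_1,\dots,f_K)$ from its nodes to $\mathbb R^K$, and a number $A\ge e$. There are subspaces $T_x\subseteq\mathbb R^K$, each of dimension at most $\log N/\log A$, such that*
$$\sum_x\sum_{e\ni x}w_e\operatorname{dist}(\nabla_eF,T_x)\le AK^2\sum_{j=1}^K\|Lf_j\|_1 .$$

*Proof.* Let $P$ be the set of distinct values of $F$, and let $Z$ be uniform on the unit ball $B\subset\mathbb R^K$. For $t\in\mathbb R^P$, define
$$\Phi(t)=\mathbb E\max_{v\in P}(\langle Z,v\rangle-t_v)+|P|^{-1}\sum_vt_v .$$
This function is unchanged when a constant is added to all $t_v$. When $\min_v t_v=0$, it is at least $|P|^{-1}\sum_vt_v$. It therefore has a minimizer $t$. Ties in the maximum have probability zero, so $\Phi$ is differentiable. Its vanishing gradient says that each convex cell
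$$S_v=\{z\in B:\ \langle z,v\rangle-t_v\ge\langle z,v'\rangle-t_{v'}\text{ for all }v'\in P\}$$
has volume $\operatorname{vol}(B)/|P|$.

By John's theorem [9], there are a point $q_v$ and a centered ellipsoid $\mathcal E_v$ with
$$q_v+\mathcal E_v\subseteq S_v\subseteq q_v+K\mathcal E_v.$$
Let $\tau=1/(AK^2)$, let $T_v$ be the span of the semiaxes of $\mathcal E_v$ shorter than $\tau$, and let $d=\dim T_v$. Then $S_v$ lies in the product of a $d$-dimensional cube of side $2K\tau$ and a $(K-d)$-dimensional unit ball. The volumes $\omega_l$ of unit balls satisfy $\omega_{l-1}\le l\omega_l/2$, as one sees by inscribing a double cone. Hence
$$1/N\le(2K\tau)^d(K/2)^d=A^{-d}.$$
This gives the dimension bound for $T_x:=T_{F(x)}$.

Now take an edge $e=(a,b)$, and put $v=F(a)$, $v'=F(b)$ and $g=v-v'$. By the definition of the cells, $\langle z-z',g\rangle\ge0$ for all $z\in S_v$ and $z'\in S_{v'}$. The ellipsoid $\mathcal E_v$ contains the ball of radius $\tau$ in $T_v^\perp$, and likewise for $v'$. Minimizing over these two balls, centered at $q_v$ and $q_{v'}$, gives
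$$\tau\operatorname{dist}(g,T_a)+\tau\operatorname{dist}(g,T_b)\le\langle q_v-q_{v'},g\rangle .$$
Multiply by $w_e$ and sum over edges. The right side becomes $\sum_x\langle q_{F(x)},(LF)(x)\rangle$, which is at most $\sum_j\|Lf_j\|_1$ because $\|q_v\|_2\le1$. ∎

### A.2 Arbitrary Edge Weights

We apply Lemma 1 at every scale of the spectrum. To keep the total number of constraints small, we contract heavy edges and discard light ones at each scale, a standard device in sparsification [15].

**Lemma 2.** *Let $\rho\ge n^2$, $A\ge e$ and $K\ge1$, and put $\Lambda=AK^4\sqrt{\log_2n}$. For each $i\in\mathbb Z$, let $W_i$ be a subspace of dimension at most $K$, contained in the span of the eigenvectors of $L$ with eigenvalues in $[\rho^i,\rho^{i+1})$. There is a subspace $\mathcal H\subseteq\mathbb R^E$ of codimension at most $6n\log n/\log A+3n$ such that*
$$|z^T\Delta_\xi f|\le6\Lambda\|z\|_2\|Lf\|_2+8n^3\rho^{-1/2}\|z\|_L\|f\|_L$$
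*for all $\xi\in\mathcal H\cap[-1,1]^E$, $z\in\mathbb R^n$, $i\in\mathbb Z$ and $f\in W_i$.*

*Proof.* **The contracted graphs.** Let $\mathcal P_i$ be the partition of $V$ into components formed by the edges of weight at least $\rho^i$. At level $i$, call the blocks of $\mathcal P_{i+2}$ *clusters*, and call an edge *light* if $w_e<\rho^{i-1}$. Let $E_i$ be the set of edges that join different clusters and are not light. These edges have weight below $\rho^{i+2}$. They form a multigraph $G_i$, with Laplacian $\bar L_i$, on the $N_i$ clusters that they touch.

In each component of $G_i$, designate one largest cluster and call the others *small*. Let $M_i$ be the number of nodes of $G$ in small clusters. We claim that
$$\sum_iN_i\le6n,\qquad\sum_iM_i\le3n\log_2n. \tag{5}$$
Every component of $G_i$ has at least two clusters, so $N_i\le2(|\mathcal P_{i+2}|-|\mathcal P_{i-1}|)$, and the first sum telescopes. If a node lies in a small cluster at level $i$, then its block at least doubles in size from $\mathcal P_{i+2}$ to $\mathcal P_{i-1}$. This happens at most $\log_2n$ times in each residue class of $i$ modulo 3, which proves the second bound.

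**Passing to $G_i$.** Choose a representative node in each cluster. For a vector $z$, let $z^\circ$ be the function on $G_i$ given by its values at the representatives. For $f\in W_i$, let $\bar f$ be the function on $G_i$ of least norm that minimizes
$$\sum_{e\in E_i}w_e(\nabla_ef-\nabla_e\bar f)^2.$$
It depends linearly on $f$. Set $\nabla_e\bar f=0$ for $e\notin E_i$.

Suppose for now that $\|f\|_L=1$. Then $\|f\|_2^2\le\rho^{-i}$ and $\|Lf\|_2^2\le\rho^{i+1}$. By (3), all currents of $f$ have magnitude at most $\sqrt{n\rho^{i+1}}$. Hence $f$ varies by at most $n^{3/2}\rho^{-(i+3)/2}$ within a cluster. It follows that $w_e(\nabla_ef)^2$ is at most

- $2/\rho$, if $e$ is light;
- $n/\rho$, if $w_e\ge\rho^{i+2}$;
- $n^3/\rho$, if $w_e<\rho^{i+2}$ and $e$ lies inside a cluster.

These cases cover all edges outside $E_i$. For $e\in E_i$ we have $w_e(\nabla_ef-\nabla_ef^\circ)^2\le4n^3/\rho$. Since $m\le n^2/2$, the minimality of $\bar f$ gives
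$$\sum_{e\in E}w_e(\nabla_ef-\nabla_e\bar f)^2\le2n^5/\rho. \tag{6}$$
If $E_i$ is empty, this already proves the assertion at level $i$, with no constraints. Assume from now on that $E_i\ne\emptyset$ and $W_i\neq\{0\}$. In particular $M_i\ge1$.

By the normal equations, $(\bar L_i\bar f)(X)$ is the net current of $f$ leaving the cluster $X$ along $E_i$. This equals $\sum_{x\in X}(Lf)(x)$ minus the net current leaving along light edges. The total absolute current on light edges is at most
$$\rho^{i-1}n\|f\|_1\le n^{3/2}\|Lf\|_2/\rho\le\|Lf\|_2.$$
Also, $\bar L_i\bar f$ sums to zero on each component, so the small clusters carry at least half of its $\ell_1$ norm. Therefore
$$\|\bar L_i\bar f\|_1\le2(\sqrt{M_i}+2)\|Lf\|_2\le6\sqrt{M_i}\,\|Lf\|_2. \tag{7}$$

By (3) and (7), the currents of $\bar f$ have magnitude at most $6\sqrt{n\rho^{i+1}}$. By Cauchy–Schwarz along a path, any $z$ varies by at most $\sqrt{n/\rho^{i+2}}\,\|z\|_L$ within a cluster. Replace first $f$ by $\bar f$, using (6), and then $z$ by $z^\circ$. Dropping the normalization of $f$, we obtain
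$$\Big|z^T\Delta_\xi f-\sum_{e\in E_i}\xi_ew_e\nabla_ez^\circ\,\nabla_e\bar f\Big|\le8n^3\rho^{-1/2}\|z\|_L\|f\|_L. \tag{8}$$

**The constraints.** Choose a basis $(f_j)$ of $W_i$ such that the vectors $Lf_j$ are orthonormal. Apply Lemma 1 to $G_i$ and $F=(\bar f_j)_j$, and put
$$a_X=\sum_{e\in E_i,\,e\ni X}w_e\operatorname{dist}(\nabla_eF,T_X).$$
By (7), $\sum_Xa_X\le S:=6AK^3\sqrt{M_i}$. At most $M_i/(K\log_2n)$ clusters have $a_X>SK\log_2n/M_i$. For those clusters, replace $T_X$ by the whole space, which makes $a_X=0$. After this change,
$$\sum_Xa_X^2\le\frac{S^2K\log_2n}{M_i}\le36\Lambda^2,\qquad\sum_X\dim T_X\le N_i\frac{\log n}{\log A}+\frac{M_i}{\log_2n}.$$

Let $J_X=\sum_{e\in E_i,\,e\ni X}\xi_ew_e\nabla_eF$, with the edges oriented out of $X$. Define $\mathcal H$ by requiring $J_X\perp T_X$ for every $X$ at every level. The codimension bound follows from (5).

For $\xi\in\mathcal H\cap[-1,1]^E$, projecting $J_X$ onto $T_X^\perp$ shows that $\|J_X\|_2\le a_X$. Write $f=\sum_jt_jf_j$, so that $\|t\|_2=\|Lf\|_2$. The sum in (8) equals $\sum_Xz^\circ(X)\langle t,J_X\rangle$, whose magnitude is at most $6\Lambda\|z\|_2\|Lf\|_2$. ∎

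### A.3 Perturbations That Preserve the Path

**Lemma 3.** *For every $G$, $y$ and integer $p\ge1$, there is a subspace $\mathcal H\subseteq\mathbb R^E$ of codimension at most $Cn\psi(p)$ such that*
$$|z^T\Delta_\xi u_s|\le Ce^{-p}\|z\|_{s,L}\|u_s\|_L$$
*for all $\xi\in\mathcal H\cap[-1,1]^E$, $z\in\mathbb R^n$ and $s>0$.*

*Proof.* Since $\Delta_\xi$ vanishes on $\ker L$, we may assume $y,z\perp\ker L$. For $j\in\mathbb Z$, let $Q_j$ be the spectral projection of $L$ for the band $[2^j,2^{j+1})$. The ranks of these projections sum to at most $n$. Put
$$y_j=Q_jy,\qquad U_j=\operatorname{span}\{L^ly_j:0\le l<p\},\qquad b_j=\|Q_ju_s\|_L.$$

**Approximation within a band.** With $\nu_j=\frac32\cdot2^j$, define for $s\ge0$
$$v_j(s)=\sum_{l=0}^{p-1}\frac{(\nu_jI-L)^l}{(\nu_j+s)^{l+1}}\,y_j\in U_j,\qquad v(s)=\sum_jv_j(s).$$
Summing the geometric series gives
$$v_j(s)=\Big[I-\Big(\frac{\nu_jI-L}{\nu_j+s}\Big)^p\Big]Q_ju_s.$$
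Every $x$ in the band has $|\nu_j-x|\le\nu_j/3$, so
$$\|u_s-v(s)\|_L\le3^{-p}\|u_s\|_L,\qquad\|v_j(s)\|_L\le2b_j. \tag{9}$$
On the band, the $s$-derivative of the multiplier defining $v_j(s)$ has magnitude at most $\nu_j^{-2}\sum_{l\ge0}(l+1)3^{-l}=4^{-j}$. Also $\|y_j\|_L\le(s+2^{j+1})b_j$. Thus
$$\|v_j(s)-v_j(0)\|_L\le3s2^{-j}b_j\qquad\text{when }s\le2^j. \tag{10}$$

**The constraints.** Apply Lemma 2 with
$$R=\lceil\log_2(n^8e^{2p})\rceil,\qquad\rho=2^R,\qquad K=pR,\qquad\log A=1+\sqrt{(\log n)/p},$$
and $W_i=\bigoplus_{iR\le j<(i+1)R}U_j$. Let
$$D=\lceil\log_2(\Lambda e^{2p})\rceil=O\big(p+\log\log n+\sqrt{(\log n)/p}\big).$$
In addition to the constraints of Lemma 2, impose for every band $a$
$$Q_a\Delta_\xi U_j=\{0\}\quad(|j-a|\le2D),\qquad Q_a\Delta_\xi\sum_{j>a+2D}v_j(0)=0. \tag{11}$$
These are at most $n((4D+1)p+1)$ linear equations in $\xi$, and none depends on $s$. The total codimension is
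$$O\big(n(p^2+p\log\log n+\sqrt{p\log n})\big)=O(n\psi(p)),$$
because $p\log\log n\le p^2+(\log\log n)^2$.

**The estimate.** By (3) and (9), it suffices to bound $z^T\Delta_\xi v(s)$. Write $z_a=Q_az$ and $\alpha_a=\|z_a\|_L$.

Let $z_-$ be the sum of those $z_a$ with $2^{a+D}\le s$. Then $\|z_-\|_L^2\le2^{1-D}s\|z\|_2^2$, and $2^{-D}\le e^{-2p}$. By (3), the contribution of $z_-$ obeys the desired bound.

For each remaining $a$, the constraints (11) give
$$z_a^T\Delta_\xi v(s)=\sum_{j>a+2D}z_a^T\Delta_\xi\big(v_j(s)-v_j(0)\big)+\sum_{j<a-2D}z_a^T\Delta_\xi v_j(s).$$
In the first sum $s<2^{a+D}<2^j$. By (3) and (10), its $j$th term has magnitude at most $3\cdot2^{a+D-j}\alpha_ab_j$. In the second sum, we have $\|z_a\|_2\le2^{-a/2}\alpha_a$ and $\|Lv_j(s)\|_2\le2^{(j+3)/2}b_j$. By Lemma 2, its $j$th term has magnitude at most
$$C\big(\Lambda2^{(j-a)/2}+e^{-p}/n\big)\alpha_ab_j.$$

For every shift $l$, Cauchy–Schwarz gives $\sum_a\alpha_ab_{a+l}\le\|z\|_L\|u_s\|_L$. At most $n$ bands are nonempty, so also $\sum_{a,j}\alpha_ab_j\le n\|z\|_L\|u_s\|_L$. Summing the geometric series in $l$, the remaining bands contribute at most
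$$C(2^{-D}+\Lambda2^{-D}+e^{-p})\|z\|_L\|u_s\|_L\le Ce^{-p}\|z\|_L\|u_s\|_L.\qquad∎$$

### A.4 Proofs of Theorem 1 and Corollary 1

For sufficiently large absolute constants $C_1,C_2$, put
$$p_*=\lceil\log(1/\delta)+C_1\rceil,\qquad m_*=C_2n(\epsilon^{-2}+\psi(p_*)).$$
Starting from $G$, we construct graphs with Laplacians $L_t$ and $m_t$ edges, and we stop once $m_t\le m_*$. This gives the stated edge count.

While $m_t>m_*$, let $r_t=\sqrt{m_t/m_*}>1$ and $p_t=\lceil p_*r_t\rceil$. Apply Lemma 3 to the current graph, with the vector $y$ and the parameter $p_t$. Since $\psi(p_t)\le4r_t^2\psi(p_*)$, the codimension is at most $m_t/5$ if $C_2$ is large. Take $\xi$ from the partial coloring theorem and multiply each current weight by $1+\xi_e$. Then
$$m_{t+1}\le(1-c_0)m_t,\qquad\pm(L_{t+1}-L_t)\preceq\epsilon_tL_t,\qquad\epsilon_t:=\frac{16\epsilon}{\sqrt{C_2}\,r_t}.$$

The numbers $r_t>1$ decrease geometrically, so $\sum_t1/r_t\le C$. For large $C_2$ we get $\sum_t\epsilon_t\le\epsilon/4$. Hence
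$$(1-\epsilon/4)L\preceq L_t\preceq e^{\epsilon/4}L,$$
and every $L_t$ is $(1+\epsilon)$ spectrally similar to $L$.

Fix $s>0$, and let $u^t=(sI+L_t)^{-1}y$ and $z=u^{t+1}-u^t$. Then $(sI+L_{t+1})z=-(L_{t+1}-L_t)u^t$. Taking the inner product with $z$ and using Lemma 3,
$$\|z\|_{s,L_{t+1}}^2\le Ce^{-p_t}\|z\|_{s,L_t}\|u^t\|_{L_t}.$$
All the Laplacians are within a factor 2 of $L$, so
$$\|u^{t+1}-u^t\|_{s,L}\le\eta_t\|u^t\|_L,\qquad\eta_t:=4Ce^{-p_t}.$$
Now $e^{-p_t}\le e^{-p_*}e^{-(r_t-1)}\le e^{-p_*}/r_t$. Thus $\sum_t\eta_t\le\delta/2$ if $C_1$ is large. By induction,
$$\|u^t-u^0\|_{s,L}\le\Big(\prod_{t'<t}(1+\eta_{t'})-1\Big)\|u^0\|_L\le\delta\|u^0\|_L.$$
The graphs do not depend on $s$, so the final one satisfies (4). This proves Theorem 1.

For Corollary 1, replace $\psi(p_*)$ by $q\psi(p_*)$ in the definition of $m_*$, and intersect the $q$ subspaces from Lemma 3 in each round. ∎

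## B PROOF OF THEOREM 2

### B.1 Achievability

By [3], every graph has a $(1+\epsilon)$ spectrally similar reweighted subgraph with $O(n/\epsilon^2)$ edges. Proposition 1 then gives $\delta^*(n,k)\le C/\sqrt k$. Hence $\log(1/\delta^*)\ge\frac14\log k$ when $k_0$ is large.

Let $p=c\min\{\sqrt k,k^2/\log n\}$ with $c$ small, so that $\psi(p)\le(c^2+\sqrt c)k$. If $p\ge1$, then Theorem 1 with $\epsilon=1$ gives $\delta^*\le e^{-p}$. If $p<1$, this already follows from the preceding bound. Together these prove the left inequality of Theorem 2.

### B.2 What the Path Determines

**Lemma 4.** *Let $f_1,\dots,f_K$ be orthonormal eigenvectors of $L$ whose eigenvalues are positive and satisfy $\mu_j\ge e^{1/p}\mu_{j+1}$ for some $p>0$. Suppose that $\tilde G$ is $\delta$-stable for $y=\sum_jf_j$, and put $\gamma=2K^{3/2}e^{10p}\delta$. Then there are vectors $\tilde f_j$ with*
$$\|\tilde f_j-f_j\|_2\le\gamma,\qquad\|\tilde L\tilde f_j-\mu_jf_j\|_2\le\gamma\mu_j .$$
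*In particular, $\|(\tilde L-L)f_j\|_2\le3\gamma\|L\|$, where $\|L\|$ is the operator norm.*

*Proof.* We have $u_s=\sum_jf_j/(s+\mu_j)$. The Cauchy matrix $(1/(\mu_i+\mu_j))_{i,j}$ has the classical inverse
$$c_{ij}=\frac{4\mu_i\mu_j}{\mu_i+\mu_j}\,g_ig_j,\qquad g_i=\prod_{l\ne i}\frac{\mu_i+\mu_l}{\mu_i-\mu_l}.$$
The spacing of the eigenvalues gives
$$\log|g_i|\le2\sum_{l\ge1}\log\coth\frac l{2p}\le2p\int_0^\infty\log\coth\frac t2\,dt=\frac{\pi^2p}2.$$
Thus $|c_{ij}|\le4e^{10p}\min\{\mu_i,\mu_j\}$.

Now $f_j=\sum_ic_{ij}u_{\mu_i}$, and we define $\tilde f_j=\sum_ic_{ij}\tilde u_{\mu_i}$. By (1) and $\lambda\hat\beta_\lambda^TL\hat\beta_\lambda\le K/4$,
$$s\|\tilde u_s-u_s\|_2\le\delta\sqrt K/2.$$
The first claim follows from $|c_{ij}|\le4e^{10p}\mu_i$. The second follows from $|c_{ij}|\le4e^{10p}\mu_j$ and the identity $\tilde L\tilde u_s-Lu_s=-s(\tilde u_s-u_s)$. The last follows from these two and $\|\tilde L\|\le2\|L\|$. ∎

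### B.3 The Bound $\log(1/\delta^*)\le C\sqrt k$

Let $N=8k+1$. For $2\le j\le N$, let $\phi_j\in\mathbb R^N$ be the unit vector proportional to $(1,\dots,1,1-j,0,\dots,0)$, with $j-1$ leading ones. The projection $\Pi_j$ onto $\operatorname{span}\{\phi_2,\dots,\phi_j\}$ is the Laplacian of the clique on the first $j$ nodes with weights $1/j$.

Put $\mu_j=e^{-j/\sqrt N}$ for $2\le j\le N$, and $\mu_{N+1}=0$. Then $\sum_{j=2}^N(\mu_j-\mu_{j+1})\Pi_j$ has eigenpairs $(\mu_j,\phi_j)$. It is the Laplacian of a clique whose weights are all at least $w_{\min}=e^{-\sqrt N}/N$.

Let $G$ consist of $b=\lfloor n/N\rfloor$ copies of this clique, together with isolated nodes. It has $bN(N-1)/2\ge2kn$ edges. Let $f_j$ equal $\phi_j/\sqrt b$ on each copy and zero elsewhere, and take $y=\sum_jf_j$.

A $\delta$-stable subgraph with at most $kn$ edges omits at least half of the edges. The matrix $\tilde L-L$ is block diagonal and annihilates the constants on each copy. Lemma 4 with $p=\sqrt N$ therefore gives
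$$9\gamma^2(N-1)\ge\sum_j\|(\tilde L-L)f_j\|_2^2=\frac{\|\tilde L-L\|_F^2}b\ge\frac{N(N-1)}2w_{\min}^2 .$$
So $\gamma\ge w_{\min}/3$, and $\delta\ge e^{-11\sqrt N}/(6N^{5/2})\ge e^{-C\sqrt k}$.

This proves the right inequality of Theorem 2 when $k\ge(\log n)^{2/3}$.

### B.4 The Bound $\log(1/\delta^*)\le C(\log k+k^2/\log n)$

It remains to treat $k_0\le k\le(\log n)^{2/3}$.

**The graph.** Choose a power of two $d$ with $8k\le d<16k$. Take a $d\times d$ Hadamard matrix whose first column is all ones, and delete that column. Call the remaining rows $a_1,\dots,a_d\in\{\pm1\}^{d-1}$. Each remaining column sums to zero. Set
$$\zeta=d^{-10},\qquad p=\lceil2d^2/\log n\rceil,\qquad\ell_j=\lceil e^{j/p}/\zeta\rceil,\qquad h_j=2\pi/\ell_j\qquad(1\le j<d).$$
Form the unweighted $d$-regular graph with nodes $(x,\sigma)\in\prod_j\mathbb Z_{\ell_j}\times\{\pm1\}$, in which $(x,\sigma)$ is joined to $(x+\sigma a_i,-\sigma)$ for $i=1,\dots,d$.

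Since $\log n\ge k^{3/2}$ and $k_0$ is large, we have $p\le d$, and the logarithm of the number of nodes is at most
$$11d\log d+d^2/(2p)\le\log n.$$
Let $G$ consist of as many copies of this graph as fit, together with isolated nodes. It has $n'\ge n/2$ non-isolated nodes, and we write $\operatorname{avg}$ for the average over them.

The following functions, extended by zero on the isolated nodes, are unit eigenvectors:
$$f_0=\frac{\sigma}{\sqrt{n'}},\quad\mu_0=2d;\qquad\qquad f_j=\sqrt{\frac2{n'}}\cos(h_jx_j),\quad\mu_j=d(1-\cos h_j).$$
For $j\ge1$ we have $h_j=O(\zeta)$, $\mu_j=\Theta(dh_j^2)$ and $\log\mu_j=\log(2\pi^2d\zeta^2)-2j/p+O(\zeta)$. Since $1/p\ge1/d$, Lemma 4 applies to these $K=d$ eigenvectors.

Let $\tilde G$ be $\delta$-stable for their sum, and suppose that $\gamma\le\zeta$. We show that $\tilde G$ has more than $kn$ edges.

**Degrees are nearly preserved.** Let $\tilde d_v$ be the weighted degree of $v$ in $\tilde G$. Spectral similarity gives $d/2\le\tilde d_v\le2d$. Since $(\tilde Lf_0)(v)=2\tilde d_vf_0(v)$, the last claim of Lemma 4 gives
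$$\operatorname{avg}|\tilde d_v-d|\le3d\zeta.$$

**The vectors $\tilde Lf_j$ are small.** Fix $j\ge1$. Every edge $e$ at $v=(x,\sigma)$ satisfies
$$(\nabla_ef_j)^2=\frac{2h_j^2}{n'}\big(\sin^2(h_jx_j)+O(\zeta)\big).$$
The leading term is the same for all edges at $v$. Therefore
$$|f_j^T(\tilde L-L)f_j|\le h_j^2\big(\operatorname{avg}|\tilde d_v-d|+O(d\zeta)\big)=O(\zeta\mu_j).$$
Let $r=\tilde f_j-f_j$. In the identity
$$r^T\tilde Lr=f_j^T\tilde Lf_j-(f_j-r)^T\tilde L\tilde f_j,$$
both terms on the right equal $\mu_j(1+O(\zeta))$, the second by Lemma 4. So $r^T\tilde Lr=O(\zeta\mu_j)$. Using $\|\tilde L\|\le4d$, we get
$$\|\tilde Lf_j\|_2^2\le2\|\tilde L\tilde f_j\|_2^2+8d\,r^T\tilde Lr=O(\mu_j^2+d\zeta\mu_j)=O(\zeta d^2h_j^2). \tag{12}$$

**Almost every node keeps all its edges.** Let $\tilde w_i(v)$ be the new weight of the $i$th edge at $v$, and put $t_j(v)=\sum_ia_{ij}\tilde w_i(v)$. The cosine addition formula gives
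$$(\tilde Lf_j)(v)=\sqrt{2/n'}\,\Big[\tilde d_v(1-\cos h_j)\cos(h_jx_j)+\sigma\,t_j(v)\sin h_j\sin(h_jx_j)\Big].$$
The first term in brackets is $O(dh_j^2)$. Using (12), dividing by $\sin^2h_j$, and summing over $j$, we find
$$\operatorname{avg}\sum_{j=1}^{d-1}t_j(v)^2\sin^2(h_jx_j)=O(\zeta d^3)=O(d^{-7}). \tag{13}$$

Call $v$ *typical* if $|\sin(h_jx_j)|\ge d^{-2}$ for all $j$. Each $j$ excludes a fraction $O(d^{-2}+\zeta)$ of the nodes, so all but a fraction $O(1/d)$ are typical. Inverting the Hadamard matrix gives
$$d\,\tilde w_i(v)=\tilde d_v+\sum_ja_{ij}t_j(v).$$
If an edge at $v$ has been deleted, then $\sum_j|t_j(v)|\ge d/2$, and so $\sum_jt_j(v)^2\ge d/4$. At a typical node with a deleted edge, the sum in (13) is thus at least $d^{-3}/4$. Such nodes form a fraction $O(d^{-4})$.

Hence all but a fraction $O(1/d)$ of the non-isolated nodes keep all $d$ edges. The number of edges of $\tilde G$ is at least
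$$(1-O(1/d))\,n'd/2\ge nd/5>kn.$$
A $\delta$-stable subgraph with at most $kn$ edges must therefore have $\gamma>\zeta$. This means
$$\log(1/\delta)\le10p+12\log d\le C(\log k+k^2/\log n),$$
which completes the proof of Theorem 2. ∎

## C PROOFS OF PROPOSITIONS 1 AND 2

In both proofs, $r=\hat\theta_\lambda-\hat\beta_\lambda$ satisfies
$$(I+\lambda\tilde L)r=-\lambda(\tilde L-L)\hat\beta_\lambda. \tag{14}$$

*Proof of Proposition 1.* Diagonalize the quadratic forms of $L$ and $\tilde L$ simultaneously. Their generalized eigenvalues $t$ lie in $[1/(1+\epsilon),1+\epsilon]$, so $|t-1|/\sqrt t\le\eta:=\epsilon/\sqrt{1+\epsilon}$. Taking the inner product of (14) with $r$,
$$\|r\|_2^2\le\lambda\eta\|r\|_{\tilde L}\|\hat\beta_\lambda\|_L-\lambda\|r\|_{\tilde L}^2\le\lambda\eta^2\|\hat\beta_\lambda\|_L^2/4.\qquad∎$$

*Proof of Proposition 2.* Here $L$ is the projection onto $\mathbf 1^\perp$. Draw $y$ uniformly from the unit sphere of $\mathbf 1^\perp$, independently of $\tilde G$. Then $\hat\beta_1=y/2$ and $\hat\beta_1^TL\hat\beta_1=1/4$. Since $\|I+\tilde L\|\le3$, equation (14) gives $\|r\|_2\ge\|(\tilde L-L)y\|_2/6$.

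The total weight of $\tilde G$ is $\operatorname{tr}(\tilde L)/2\ge(n-1)/4$. Summing over its at most $kn$ edges,
$$\sum_e(\tilde w_e-1/n)\ge(n-1)/4-k\ge n/6.$$
By Cauchy–Schwarz, $\|\tilde L-L\|_F^2\ge2(n/6)^2/(kn)=n/(18k)$. Averaging over $y$ and $\tilde G$ gives
$$\mathbb E\|r\|_2^2\ge\frac{\mathbb E\|\tilde L-L\|_F^2}{36(n-1)}\ge\frac1{648k}.$$
Some fixed $y$ attains at least this average. ∎
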